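# Sharp Rates for the Least Variable Superpositions of Stationary Poisson Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far negative dependence can suppress the large-scale fluctuations of a superposition of jointly stationary Poisson processes in $\mathbb R^d$ with given intensities. The answer depends on whether the largest square root of an intensity exceeds, equals, or falls short of the sum of the others. As the frequency $\omega$ tends to zero, the smallest attainable structure factor is, respectively, bounded away from zero, of order $|\omega|^d$, or $\exp(-\Theta(|\omega|^{-d}))$. The upper bounds hold at almost every frequency, and the matching lower bounds hold for averages over small balls about the origin. As one consequence, three Poisson streams of equal rate on the line can merge into a stream whose future is linearly predictable from its past without error. We also show that every nonsingular correlation matrix can be matched exactly at all sufficiently low frequencies. The processes are limits of the output of an algorithm on a torus that keeps each component exactly Poisson at every step.

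*Key words:* simulation; Poisson process; correlation; antithetic variates; hyperuniformity

## 1. Introduction

The feasible correlations between two Poisson counts are well understood. The extremes come from common and antithetic inversion (Whitt 1976), and the TREx algorithm of Shin and Pasupathy (2010) generates every value in between. Shin and Pasupathy show that the extremes approach $\pm1$ as the means grow in a fixed ratio, and they ask how to handle more than two components.

Poisson counts usually come from a Poisson process, which can be observed through many windows. A single coupling must then serve all windows at once. We study this version of the problem, for any number of components and in any spatial dimension. Given intensities $\lambda_1,\dots,\lambda_m$ and a correlation matrix $R$, we seek Poisson processes $X_1,\dots,X_m$ whose large-scale fluctuations have correlation $R$. The extreme case is complete cancellation: how little can the superposition $X=X_1+\dots+X_m$ fluctuate?

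We measure fluctuations by the *structure factor* $S(\omega)$, the spectral density of $X$. Independent components give the constant $\sum_i\lambda_i$. A process is called *hyperuniform* if $S(\omega)\to0$ as $\omega\to0$ (Torquato and Stillinger 2003), and *stealthy* if $S$ vanishes near the origin.

### 1.1. Traditional Solutions

**1.1.1. Coupling the counts.** Common shocks produce only positive correlation; see Griffiths et al. (1979) for an early study of negative correlation. Backward simulation (Chiu et al. 2017) couples the totals in one window and then places the points independently. This can be repeated independently over the cells of a randomly shifted grid. However, $S(0)$ is then proportional to the variance of a cell total, which is positive.

On the line, the approximation of Komlós et al. (1975) yields two streams of equal rate whose total stays within logarithmic distance of its mean. Maginnis et al. (2019) give antithetic pairs suited to simulation. Craiu and Meng (2005) demonstrate the benefit of antithetic groups larger than two. For normal variables, a constant sum is possible exactly when the standard deviations satisfy the polygon inequality (see Wang and Wang 2016).

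**1.1.2. Moving the points.** Suitable transports produce point processes that are hyperuniform to arbitrarily high order (Lotz and Klatt 2026). Such constructions need not leave any part of the output Poisson. That requirement is a real constraint. A stealthy process has bounded local counts (Ghosh and Lebowitz 2018), so it cannot contain a Poisson process. We know of no published result that identifies how close to stealthy a union of Poisson processes can be.

### 1.2. Contributions

1. We find the optimal low-frequency rate of $S$ among jointly stationary couplings, for all $d$, $m$, and intensities (Theorem 1). For equal intensities, it is $|\omega|^d$ with two components and $\exp(-\Theta(|\omega|^{-d}))$ with three or more. Optimality refers to averages over small balls, and the constants are not matched.

2. We match a prescribed $R$ at low frequencies (Theorem 2). The match is exact if $R$ is nonsingular, and exponentially accurate if the entrywise square of $R$ is nonsingular.

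3. We give the underlying algorithm on a torus, with exact Poisson marginals and a bound on its correlation error (§§3–4).

4. In the exponential regime, we show that the points of the superposition outside any bounded set determine those inside. On the line, its past determines its future linearly (§5).

### 1.3. Organization

Section 2 states the theorems and proves the lower bounds. Section 3 describes the algorithm. Section 4 constructs its preprocessing step and completes the proofs. Section 5 derives consequences, and §6 concludes.

## 2. Structure of the Feasible Region

Fix $d\ge1$, $m\ge2$, and $\lambda_1\ge\dots\ge\lambda_m>0$. Put
$$\sigma_i=\sqrt{\lambda_i},\qquad \Lambda=\sum_i\lambda_i,\qquad \gamma=\sigma_1-\sum_{i\ge2}\sigma_i .$$
The positive constants $c,C,\varepsilon_0$ may change from line to line. They depend only on $d$, the intensities, and the target $R$ when there is one. We write $X(f)=\sum_{x\in X}f(x)$, counting multiplicity, and $\hat f(\omega)=\int f(x)e^{-\mathrm i\omega\cdot x}dx$.

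**Definition 1.** A *Poisson family* is a vector $(X_1,\dots,X_m)$ of point processes in $\mathbb R^d$ whose joint law is translation invariant, and in which each $X_i$ is a Poisson process of intensity $\lambda_i$.

The covariance form of a Poisson family is translation invariant and bounded on $L^2$, so it is a Fourier multiplier. Thus, for real $f,g\in L^1\cap L^2$,
$$\operatorname{Cov}(X_i(f),X_l(g))=\frac{\sigma_i\sigma_l}{(2\pi)^d}\int \hat f\,\overline{\hat g}\;\Phi_{il}\,d\omega. \tag{1}$$
The matrix $\Phi(\omega)$ is Hermitian and positive semidefinite, with unit diagonal. It is the correlation matrix at frequency $\omega$. The superposition satisfies
$$\operatorname{Var}X(f)=(2\pi)^{-d}\int|\hat f|^2S\,d\omega,\qquad S(\omega)=\sigma^{\mathsf T}\Phi(\omega)\sigma. \tag{2}$$
Pointwise statements about $\Phi$ and $S$ hold almost everywhere. Let $\bar S(\varepsilon)$ be the average of $S$ over $\{|\omega|\le\varepsilon\}$.

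**Theorem 1.**

(i) *If $\gamma>0$, every Poisson family has $S\ge\gamma^2$, and some family has $S(\omega)\le(\gamma+C|\omega|^{d/2})^2$.*

(ii) *If $\gamma=0$, every family has $\bar S(\varepsilon)\ge c\varepsilon^d$ for $\varepsilon\le\varepsilon_0$, and some family has $S(\omega)\le C|\omega|^d$.*

(iii) *If $\gamma<0$, every family has $\bar S(\varepsilon)\ge\exp(-C\varepsilon^{-d})$ for $\varepsilon\le1$, and some family has*
$$S(\omega)\le C\exp(-c|\omega|^{-d}).$$

The upper bounds come from a result on general targets. Below, $R\circ R$ is the matrix with entries $R_{il}^2$.

**Theorem 2.** *Let $R$ be a real $m\times m$ correlation matrix.*

(a) *Some Poisson family satisfies, for all $a\in\mathbb R^m$,*
$$a^{\mathsf T}\Phi(\omega)a\le\big(\sqrt{a^{\mathsf T}Ra}+C|a|\,|\omega|^{d/2}\big)^2. \tag{3}$$

(b) *If $R\circ R$ is nonsingular, some Poisson family satisfies*
$$\|\Phi(\omega)-R\|\le C\exp(-c|\omega|^{-d}). \tag{4}$$

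(c) *If $R$ is nonsingular, some Poisson family has $\Phi(\omega)=R$ for $|\omega|\le\varepsilon_0$.*

We first treat the obstructions. The one in Theorem 1(ii) is skewness, which also governs transport distances in the central limit theorem (Rio 2011, Bonis 2024). The one in (iii) is that an overcrowded component cannot be offset by negative counts.

**Proposition 1.** *The lower bounds in Theorem 1 hold.*

*Proof.* Since $\Phi(\omega)$ is a Gram matrix of unit vectors, the triangle inequality gives $\sqrt S\ge\gamma$. This proves (i).

Fix a Schwartz function $f\ge0$ with $f(0)>0$, $\int f^2=1$, and $\hat f$ supported in the unit ball. The square of a suitable band-limited function will do. For $f_\varepsilon(x)=f(\varepsilon x)$, equation (2) gives
$$\operatorname{Var}X(f_\varepsilon)\le C\varepsilon^{-d}\bar S(\varepsilon). \tag{5}$$

For (iii), choose $b>0$ with $f\ge b$ on $[0,b]^d$. Let $n=\lceil(\mathrm EX(f_\varepsilon)+1)/b\rceil\le C\varepsilon^{-d}$. The number of points of $X_1$ in $[0,b/\varepsilon]^d$ is Poisson with mean $\mu=\lambda_1b^d\varepsilon^{-d}$. It equals $n$ with probability at least $e^{-\mu}(\mu/n)^n\ge\exp(-C\varepsilon^{-d})$. On that event, $X(f_\varepsilon)$ exceeds its mean by at least one. Now apply (5).

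For (ii), let $U_i$ be $X_i(f_\varepsilon)$ standardized to mean zero and variance one. Its cumulant of order $r\ge2$ is $\kappa_{r,i}=(\varepsilon^d/\lambda_i)^{r/2-1}\int f^r$. The convex function $\varphi(u)=(u-1)^4$ satisfies
$$\mathrm E\varphi(\pm U_i)=10\mp4\kappa_{3,i}+\kappa_{4,i}.$$
Because $\gamma=0$, the variable $Y=\sum_{i\ge2}(\sigma_i/\sigma_1)U_i$ is a convex combination. Hence $\mathrm E\varphi(Y)\le10+C\varepsilon^d$, whereas $\mathrm E\varphi(-U_1)\ge10+c\varepsilon^{d/2}$. Convexity and (5) give
$$c\varepsilon^{d/2}-C\varepsilon^d\le\mathrm E[\varphi(-U_1)-\varphi(Y)]\le\|\varphi'(-U_1)\|_{L^2}\|U_1+Y\|_{L^2}\le C\bar S(\varepsilon)^{1/2}.\qquad\square$$

**Proposition 2.** *If $\gamma<0$, there is a correlation matrix $R$ with $R\sigma=0$ and $R\circ R$ nonsingular.*

*Proof.* Necessarily $m\ge3$. Let $\mathcal K$ be the cone of real positive semidefinite matrices $G$ with $G\mathbf 1=0$. Lengths that satisfy the polygon inequality are the sides of a closed planar polygon, so their squares form the diagonal of a member of $\mathcal K$. Our inequality is strict, so $(\lambda_i)$ is interior to the set of such diagonals.

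A linear map carries the relative interior of a convex set onto that of its image (Rockafellar 1970, Theorem 6.6). Some $G$ with diagonal $(\lambda_i)$ therefore has kernel exactly $\mathbb R\mathbf 1$. The matrix $R_{il}=G_{il}/(\sigma_i\sigma_l)$ has kernel $\mathbb R\sigma$.

Write $R_{il}=u_i\cdot u_l$. Then $R\circ R$ is the Gram matrix of the matrices $u_iu_i^{\mathsf T}$. Suppose $\sum_i b_iu_iu_i^{\mathsf T}=0$. For every $v$, the vector $(b_i\,u_i\cdot v)_i$ is then a multiple of $\sigma$, so $b_iu_i/\sigma_i$ does not depend on $i$. The $u_i$ span a space of dimension $m-1\ge2$, which forces all $b_i=0$. $\square$

*Proof of Theorem 1, given Theorem 2.* Only the upper bounds remain. For (i) and (ii), use (3) with $a=\sigma$ and $R=vv^{\mathsf T}$, where $v=(1,-1,\dots,-1)^{\mathsf T}$. For (iii), use (4) with the matrix of Proposition 2. $\square$

## 3. Coupled Jitter—Algorithm Description

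A Poisson process stays Poisson when its points receive independent, identically distributed displacements. Displacements of *different* components may depend on each other in any way. We choose that dependence so that new low-frequency fluctuations have correlation $R$, while diffusion erases the old ones. Choosing the correlation of driving noises from the current state is a classical device for coupling diffusions (Lindvall and Rogers 1986).

We work on the torus $\mathbb T=(\mathbb R/\ell\mathbb Z)^d$, where $\ell\ge2$ is a power of two. Frequencies range over $(2\pi/\ell)\mathbb Z^d$, and $e_\omega(x)=\ell^{-d/2}e^{\mathrm i\omega\cdot x}$.

A *configuration* is a list $(X_1,\dots,X_m)$ of finite point sets in $\mathbb T$, of sizes $n_1,\dots,n_m$. A random configuration is *admissible* if each $X_i$ is Poisson with intensity $\lambda_i$. Nothing is assumed about the joint law.

A *marking rule* assigns measurably to each configuration a centered Gaussian law for $\xi=(\xi_1,\dots,\xi_m)$, under which each $\xi_i=(\xi_{i,x})_{x\in X_i}$ is standard normal in $\mathbb R^{n_i}$. For an admissible configuration with marks $\xi$, put
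$$F_i(\omega)=\sigma_i^{-1}\sum_{x\in X_i}e_\omega(x),\qquad Z_i(\omega)=\sigma_i^{-1}\sum_{x\in X_i}e_\omega(x)\,\xi_{i,x}.$$
Let $\Phi^\ell(\omega)$ be the covariance matrix of $F(\omega)$, and let $\Gamma(\omega)=\mathrm E[Z(\omega)Z(\omega)^*]$. The expectation covers both the configuration and the marks. Both matrices have unit diagonal.

### 3.1. Algorithm Listing

**Algorithm 1 (Coupled jitter)**

Require: a marking rule, a step size $h\in(0,1/2]$, and a number of sweeps $N$.

1. Generate independent Poisson processes $X_1,\dots,X_m$ on $\mathbb T$.
2. Repeat $N$ times:
   - Compute the law of the marks for the current configuration (preprocessing step, §4).
   - Draw independent copies $\xi^{(1)},\dots,\xi^{(d)}$ from that law.
   - Move each $x\in X_i$ by $\sqrt{2h}\,(\xi^{(1)}_{i,x},\dots,\xi^{(d)}_{i,x})$.
3. Translate all points by one independent uniform element of $\mathbb T$, and return the configuration.

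### 3.2. Rationale

**Proposition 3.** *The configuration is admissible throughout Algorithm 1. For $0<|\omega|\le1$, the output matrix $\Phi^\ell(\omega)$ lies within*
$$C\big(\sqrt h+e^{-2Nh|\omega|^2}\big)$$
*of a convex combination of the matrices $\Gamma(\omega)$ belonging to the $N$ sweeps.*

*Proof.* Given the whole configuration, the displacements within $X_i$ are independent with law $N(0,2hI)$. Each sweep therefore preserves admissibility, as does the final translation.

Fix $\omega$ and put $s=\sqrt{2h}\,|\omega|\le1$. The vector $\eta=\sum_k\omega_k\xi^{(k)}/|\omega|$ has the conditional law of the marks, and we form $Z$ from it. A sweep multiplies $e_\omega(x)$ by
$$e^{\mathrm is\eta_{i,x}}=e^{-s^2/2}+\mathrm is\eta_{i,x}+\epsilon_{i,x}.$$
Conditionally on the configuration, the remainders $\epsilon_{i,x}$ are centered, independent within a component, and of mean square at most $s^4$.

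The new value of $F$ is thus $e^{-s^2/2}F+\mathrm isZ+\epsilon$. The last two terms are conditionally centered, with $\mathrm E|Z_i|^2=1$ and $\mathrm E|\epsilon_i|^2\le s^4$. Indexing sweeps by $t$, we obtain
$$\Phi^\ell_{t+1}=e^{-s^2}\Phi^\ell_t+s^2\Gamma_t+O(s^3)=e^{-s^2}\Phi^\ell_t+(1-e^{-s^2})\big(\Gamma_t+O(s)\big).$$
Iteration gives the bound. The final translation multiplies $F$ by a common phase and leaves $\Phi^\ell$ unchanged. $\square$

It is therefore enough to find a marking rule whose $\Gamma$ is close to $R$ for *every* admissible configuration. We never need to know the joint law that the algorithm produces.

## 4. Preprocessing Step (Choosing the Marks)

For $j\ge0$, let $W_j\subset L^2(\mathbb T)$ consist of the real trigonometric polynomials with frequencies $2^{-j-1}<|\omega|\le2^{-j}$. Put $V_j=\bigoplus_{k\ge j}W_k$, so that $\dim V_j\le C(\ell2^{-j})^d$. Define the sampling maps $A_i$, and symmetric operators $D_i$ on $V_0$, by
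$$A_if=\sigma_i^{-1}(f(x))_{x\in X_i},\qquad \langle D_if,g\rangle=\langle A_if,A_ig\rangle-\langle f,g\rangle .$$
Real operators and the pairing $\langle\cdot,\cdot\rangle$ are extended complex-linearly. Norms are the usual Hermitian ones. In particular, $Z_i(\omega)=\langle A_ie_\omega,\xi_i\rangle$ and $\mathrm E\|A_ie_\omega\|^2=1$.

### 4.1. A Subspace on Which Sampling Is Stable

We would like every $A_i$ to be nearly an isometry. On a fixed frequency band this fails in large volumes, because a Poisson process has arbitrarily large holes (compare Bass and Gröchenig 2010). The next result discards the offending directions at all scales together, at an exponentially small cost. Its partition into good cubes adapts a device from stochastic homogenization (see Armstrong and Dario 2018).

**Proposition 4.** *Let $0<\delta\le1/2$. One can assign subspaces $W_j'\subset W_j$ to each configuration as follows. Let $P$ be the orthogonal projection onto $V'=\bigoplus_jW_j'$, and put $r_\omega=e_\omega-Pe_\omega$. Then $\|PD_iP\|\le\delta$ for all $i$. Moreover, for every admissible configuration and $0<|\omega|\le1$,*
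$$\mathrm E\Big[\|r_\omega\|^2+\sum_i\|A_ir_\omega\|^2\Big]\le C\exp(-c|\omega|^{-d}). \tag{6}$$
*The constants may depend on $\delta$, but not on $\ell$ or on the joint law.*

*Proof. Step 1: a partition.* Let $\theta\in(0,1)$ be chosen below. Call a half-open dyadic cube $Q$ *balanced* if $|X_i(Q)-\lambda_i|Q||\le\theta\lambda_i|Q|$ for every $i$. The Poisson tail bound and a union bound show that $Q$ is unbalanced with probability at most $2m\exp(-\theta^2\lambda_m|Q|/3)$.

If $\mathbb T$ itself is unbalanced, set $V'=\{0\}$. By the Cauchy–Schwarz inequality, this event contributes at most $C\exp(-c\ell^d)$ to (6). That is acceptable because $\ell\ge2\pi/|\omega|$.

Otherwise, start from $\mathbb T$ and repeatedly split a cube of side greater than one into its $2^d$ children whenever all of them are balanced. The final cubes are balanced and partition $\mathbb T$. Let $\rho(x)$ be the side of the one containing $x$. If $\rho(x)=r>1$, then one of $2^d$ specified cubes of side $r/2$ is unbalanced. Thus, for all dyadic $r\ge1$,
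$$\Pr(\mathbb T\text{ is balanced},\ \rho(x)=r)\le C\exp(-cr^d). \tag{7}$$
For the rest of the proof we work on the event that $\mathbb T$ is balanced.

*Step 2: a sampling inequality.* For $f\in V_0$, let $\bar f$ be the function obtained by averaging $f$ over each final cube. The Sobolev and Poincaré inequalities on a final cube $Q$ of side $r$ give
$$|Q|\sup_Q|f-\bar f|^2\le C_d\sum_{1\le|\alpha|\le d}r^{2|\alpha|}\int_Q|\partial^\alpha f|^2 ,$$
where $C_d$ denotes a constant depending only on $d$. Put
$$B(f)=\sum_{1\le|\alpha|\le d}\int_{\mathbb T}\rho^{2|\alpha|}|\partial^\alpha f|^2 .$$
Since the cubes are balanced, both $\|f-\bar f\|^2$ and $\|A_i(f-\bar f)\|^2$ are at most $C_dB(f)$. Balance also gives $\big|\|A_i\bar f\|-\|\bar f\|\big|\le\theta\|f\|$. Hence
$$\big|\|A_if\|-\|f\|\big|\le\theta\|f\|+C_dB(f)^{1/2}. \tag{8}$$

*Step 3: separating the scales.* Write $f=\sum_jw_j$ with $w_j\in W_j$, and put $t_j(x)=2^{-j}\rho(x)$. At each $x$ the numbers $t_j$ are distinct powers of two, so $\sum_j\min(t_j,t_j^{-1})\le3$. The Cauchy–Schwarz inequality yields
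$$|\partial^\alpha f|^2\le3\sum_j\max(t_j,t_j^{-1})\,|\partial^\alpha w_j|^2 .$$
Let $g_j(w)=\sum_{1\le|\alpha|\le d}4^{j|\alpha|}|\partial^\alpha w|^2$. Since $t^{2|\alpha|}\max(t,t^{-1})\le t+t^{2d+1}$ for $1\le|\alpha|\le d$,
$$B(f)\le3\sum_j\int(t_j+t_j^{2d+1})\,g_j(w_j).$$
Parseval's identity gives $\int g_j(w)\le C_d\|w\|^2$ on $W_j$. The regions $\{t_j\le\theta^2\}$ therefore contribute at most $C_d\theta^2\|f\|^2$ in total. For the remaining regions, define a nonnegative quadratic form on $W_j$ by
$$H_j(w)=\int_{\{t_j>\theta^2\}}(t_j+t_j^{2d+1})\,g_j(w).$$
By (8), there is a constant $K\ge1$, depending only on $d$, such that
$$\big|\|A_if\|-\|f\|\big|\le K\Big(\theta\|f\|+\Big(\sum_jH_j(w_j)\Big)^{1/2}\Big). \tag{9}$$

*Step 4: the subspaces.* Take $\theta=\delta/(6K)$. Let $W_j'$ be spanned by the eigenvectors of $H_j$ with eigenvalue at most $\theta^2$. On $V'$, the right side of (9) is at most $\delta\|f\|/3$. Squaring gives $\|PD_iP\|\le\delta$.

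Suppose $2^{-j-1}<|\omega|\le2^{-j}$. On $W_j$, the map $P$ is a spectral projection of $H_j$, so
$$\theta^2\|r_\omega\|^2\le H_j(r_\omega)\le H_j(e_\omega).$$
Applying (9) to the real and imaginary parts of $r_\omega$ also gives $\|A_ir_\omega\|^2\le CH_j(e_\omega)$. Finally, $g_j(e_\omega)\le C_d\ell^{-d}$ everywhere, and $t_j\le\rho$. By (7),
$$\mathrm E[H_j(e_\omega);\ \mathbb T\text{ balanced}]\le C\sum_{\substack{r\ge1\text{ dyadic}\\ r>\theta^22^j}}r^{2d+1}e^{-cr^d}\le C\exp(-c2^{jd}).$$
This proves (6). $\square$

### 4.2. Marking Rules and Their Errors

In this subsection, all estimates hold for every admissible configuration and $0<|\omega|\le1$. The vectors $\zeta_i$ are standard normal in $\mathbb R^{n_i}$. Given the configuration, they are independent of each other and of all other variables.

**Proposition 5.** *If $R\circ R$ is nonsingular, some marking rule makes $\Gamma$ satisfy (4) in place of $\Phi$.*

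*Proof.* Write $R_{il}=u_i\cdot u_l$ with $u_i\in\mathbb R^m$. The matrices $u_iu_i^{\mathsf T}$ are linearly independent. There are therefore symmetric matrices $L_1,\dots,L_m$ with $u_i^{\mathsf T}L_ku_i=\mathbf 1\{i=k\}$. Apply Proposition 4 with $\delta$ so small that $\delta\sum_k\|L_k\|\le1$. Then
$$I\otimes I+\sum_kL_k\otimes PD_kP$$
is positive semidefinite on $\mathbb R^m\otimes V'$. Let $Y$ be centered Gaussian with this covariance, and put $Y_i=(u_i^{\mathsf T}\otimes I)Y\in V'$. Given the configuration,
$$\operatorname{Cov}(Y_i,Y_l)=R_{il}I+\sum_k(u_i^{\mathsf T}L_ku_l)\,PD_kP. \tag{10}$$

Let $\tilde A_i$ be the restriction of $A_i$ to $V'$. By (10), $Y_i$ has the invertible covariance $G_i=I+PD_iP=\tilde A_i^*\tilde A_i$. Define
$$\xi_i=\tilde A_iG_i^{-1}Y_i+(I-\tilde A_iG_i^{-1}\tilde A_i^*)\,\zeta_i .$$
The covariances of the two terms are complementary orthogonal projections. Thus $\xi_i$ is standard normal. Also $\tilde A_i^*\xi_i=Y_i$, so
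$$Z_i(\omega)=\langle Pe_\omega,Y_i\rangle+\langle A_ir_\omega,\xi_i\rangle .$$

Let $\beta$ be the right side of (6). The second term has mean square at most $\beta$. By (10), the first terms have covariances
$$R_{il}\,\mathrm E\|Pe_\omega\|^2+\sum_k(u_i^{\mathsf T}L_ku_l)\,\mathrm E\big[\|A_kPe_\omega\|^2-\|Pe_\omega\|^2\big].$$
Since $\|e_\omega\|^2=\mathrm E\|A_ke_\omega\|^2=1$, the bound (6) shows that this is $R_{il}+O(\sqrt\beta)$. Hence $\Gamma=R+O(\sqrt\beta)$. $\square$

For the other two rules, take $\delta=1/2$. Let $P_j$ be the orthogonal projection onto $V_j'=\bigoplus_{k\ge j}W_k'$. Each Fourier coefficient of $D_ie_\omega$ in $V_0$ is a centered Poisson sum of variance $1/(\lambda_i\ell^d)$. Because $V_j'\subset V_j$,
$$\mathrm E\|P_jD_ie_\omega\|^2\le\frac{\dim V_j}{\lambda_i\ell^d}\le C2^{-jd}. \tag{11}$$

**Proposition 6.** *For every correlation matrix $R$, some marking rule makes $\Gamma$ satisfy (3) in place of $\Phi$.*

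*Proof.* We first replace $A_i$ by an isometry $J_i:V'\to\mathbb R^{n_i}$, orthogonalizing from low frequencies to high. Drop the index $i$. Let $\Pi_j$ be the orthogonal projection onto $AV_j'$, and let $B_j$ be the restriction of $(I-\Pi_{j+1})A$ to $W_j'$. Since $A$ is injective on $V'$, the maps $B_j$ are injective. Their ranges are mutually orthogonal. Setting $J=B_j(B_j^*B_j)^{-1/2}$ on $W_j'$ therefore defines an isometry.

For $w\in W_j'$, put $b(w)=\|P_jDw\|\le\|w\|/2$. If $v\in V_{j+1}'$, then $\langle Aw,Av\rangle=\langle Dw,v\rangle$ and $\|v\|\le\sqrt2\|Av\|$. Hence $\|\Pi_{j+1}Aw\|\le\sqrt2\,b(w)$. For $w'\in W_j'$, it follows that
$$|\langle(B_j^*B_j-I)w,w'\rangle|=|\langle Dw,w'\rangle-\langle\Pi_{j+1}Aw,\Pi_{j+1}Aw'\rangle|\le2b(w)\|w'\|.$$
Using $|\sqrt t-1|\le|t-1|$ and the spectral theorem, we get $\|(B_j-J)w\|\le2b(w)$. Thus $\|(A-J)w\|\le4b(w)$, and this extends to complex $w$.

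Take $w=Pe_\omega$, where $2^{-j-1}<|\omega|\le2^{-j}$. Since $r_\omega$ is orthogonal to $V'$, we have $\|P_jDr_\omega\|\le\sqrt{3/2}\,\|Ar_\omega\|$. Now (6) and (11) give
$$\mathrm E\|A_ie_\omega-J_iPe_\omega\|^2\le C|\omega|^d. \tag{12}$$

Let $Y_1,\dots,Y_m\in V'$ be centered and jointly Gaussian with $\operatorname{Cov}(Y_i,Y_l)=R_{il}I$. Put $\xi_i=J_iY_i+(I-J_iJ_i^*)\zeta_i$, which is standard normal. Then
$$Z_i(\omega)=\langle Pe_\omega,Y_i\rangle+\langle A_ie_\omega-J_iPe_\omega,\xi_i\rangle .$$
The sum $\sum_ia_i\langle Pe_\omega,Y_i\rangle$ has mean square at most $a^{\mathsf T}Ra$. The triangle inequality and (12) finish the proof. $\square$

The last rule removes small residual errors. Let $\mathcal M_j$ be the space of functions $M$ on the frequencies $0<|\omega|\le2^{-j}$ whose values are Hermitian $m\times m$ matrices with zero diagonal, and which satisfy $M(-\omega)=\overline{M(\omega)}$. Give it the supremum of the operator norms.

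**Proposition 7.** *Let $j$ and $\ell$ be sufficiently large, and let $M\in\mathcal M_j$ have norm at most $1/4$. Some mixture of outputs of Algorithm 1 has $\Phi^\ell=I+M$ on $0<|\omega|\le2^{-j}$.*

*Proof.* First let $M$ have norm at most $1/2$. The formulas $\tilde M_{il}\overline{e_\omega}=M_{il}(\omega)\overline{e_\omega}$ define a real symmetric operator $\tilde M$ on $(V_j)^m$, of norm at most $1/2$. Let $T$ be block diagonal with blocks $T_i=P_jA_i^*$, where $A_i$ acts on $V_0$. Then $\|T\|^2\le3/2$. Thus $I+T^*\tilde MT$ is positive definite with identity diagonal blocks, and we use it as the covariance of the marks.

By (6) and (11), the vector $T_iA_ie_\omega=e_\omega-r_\omega+P_jD_ie_\omega$ has mean square distance $O(2^{-jd})$ from $e_\omega$. So, for $i\ne l$,
$$\Gamma_{il}(\omega)=\mathrm E\big\langle T_iA_ie_\omega,\tilde M_{il}\overline{T_lA_le_\omega}\big\rangle=M_{il}(\omega)+O(2^{-jd/2}).$$
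Run Algorithm 1 with $h=1/\ell$ and $N=\ell^4$. By Proposition 3, for large $j$ and $\ell$ the output has $\Phi^\ell=I+M+\Delta(M)$, where $\Delta(M)\in\mathcal M_j$ has norm at most $1/4$.

Now let $\|M\|\le1/4$. Put $M_0=2M$ and $M_{n+1}=-2\Delta(M_n)$, so that every $M_n$ has norm at most $1/2$. Use the rule for $M_n$ with probability $2^{-n-1}$. The mixture is admissible, and
$$\Phi^\ell=I+\sum_{n\ge0}2^{-n-1}\big(M_n-\tfrac12M_{n+1}\big)=I+M.\qquad\square$$

### 4.3. Proof of Theorem 2

Take $h=1/\ell$ and $N=\ell^4$. Nonzero frequencies satisfy $|\omega|\ge2\pi/\ell$, so the error in Proposition 3 is $O(\ell^{-1/2})$. Conditions (3) and (4) are convex in $\Phi$. Propositions 6 and 5 therefore give outputs that satisfy (3) and (4), respectively, for $0<|\omega|\le1$, up to a matrix error $O(\ell^{-1/2})$.

For (c), write $R=(1-p)R'+pI$, where $p\in(0,1)$ and $R'$ is a nonsingular correlation matrix. By the Schur product theorem, $R'\circ R'$ is nonsingular. Let $\Phi'$ be the output matrix just obtained from Proposition 5 for the target $R'$. For a large fixed $j$ and all large $\ell$, the function $M=-(1-p)(\Phi'-R')/p$ has norm at most $1/4$ in $\mathcal M_j$. Mix this output with that of Proposition 7, using weights $1-p$ and $p$. The result has $\Phi^\ell=R$ on $0<|\omega|\le2^{-j}$.

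In all three cases, extend the configuration periodically to $\mathbb R^d$. The uniform translation makes it stationary and makes distinct frequencies uncorrelated. For real $f,g\in C_c^\infty$,
$$\operatorname{Cov}(X_i(f),X_l(g))=\sigma_i\sigma_l\,\ell^{-d}\sum_\omega\hat f(\omega)\overline{\hat g(\omega)}\,\Phi^\ell_{il}(\omega). \tag{13}$$

On any fixed bounded set, each component is exactly Poisson once $\ell$ is large. The joint laws are therefore tight in the vague topology, and every subsequential limit is a Poisson family. The same fact makes the products $X_i(f)X_l(g)$ uniformly integrable. The left side of (13) thus converges to the covariance in the limit family.

Extend $\Phi^\ell$ to be constant on the cells of the frequency lattice. Its entries are bounded by one, so a further subsequence converges weak-$*$ in $L^\infty$ to some $\Phi$. Then (13) converges to (1), so $\Phi$ belongs to the limit family. The required bounds, and the equality in (c), are convex conditions with continuous right sides and pass to this limit. For $|\omega|>1$, both (3) and (4) hold after enlarging $C$. $\square$

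## 5. Behavior of the Superposition

Each component of these families has independent counts in disjoint sets. Their union behaves very differently. The proof of (ii) below follows the variance method of Ghosh and Peres (2017). The proof of (iv) is the classical Szegő–Krein argument (see Dym and McKean 1976).

**Proposition 8.** *Suppose $\gamma<0$, as holds for three or more equal intensities. Let $X$ be the superposition of the family constructed for Theorem 1(iii).*

(i) *The count in a ball of radius $r\ge1$ has variance at most $Cr^{d-1}$. For $d\ge2$, this also holds when $\gamma=0$, for the family constructed for Theorem 1(ii).*

(ii) *For every bounded Borel set, the points of $X$ outside it almost surely determine the points inside it.*

(iii) *If $d=1$, then for all $t,u>0$,*
$$\Pr\big(|X((0,t])-\Lambda t|>u\big)\le Ce^{-cu}.$$

(iv) *If $d=1$, then for every bounded interval $I$, the variable $X(I)-\Lambda|I|$ is a mean square limit of centered linear statistics of $X$ supported in $(-\infty,0)$.*

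*Proof.* (i) The Fourier transform of the ball's indicator has squared modulus at most $Cr^{d-1}|\omega|^{-d-1}$. The function $S$ is bounded, so in both cases $\int S(\omega)|\omega|^{-d-1}d\omega<\infty$. Apply (2).

(ii) Let $\chi\in C_c^\infty$ equal one near the origin. For a multi-index $\alpha$, put $g(x)=x^\alpha\chi(x)$ and $f_L(x)=L^{|\alpha|}g(x/L)$. Since $S(\omega)=O(|\omega|^n)$ for every $n$,
$$\operatorname{Var}X(f_L)=(2\pi)^{-d}L^{2|\alpha|+d}\int|\hat g(v)|^2S(v/L)\,dv\longrightarrow0 .$$
For a bounded Borel set $Q$, the moment $\sum_{x\in X\cap Q}x^\alpha$ is therefore the mean square limit of $\mathrm EX(f_L)-X(f_L\mathbf 1_{Q^c})$. These moments determine the finite measure $X|_Q$.

(iii) For each $\varepsilon>0$, Selberg's construction gives integrable functions $f^-\le\mathbf 1_{(0,t]}\le f^+$ with Fourier transforms supported in $[-\varepsilon,\varepsilon]$. Each is at $L^1$ distance $2\pi/\varepsilon$ from the indicator (Vaaler 1985). On that band, $|\hat f^\pm(\omega)|\le2/|\omega|+2\pi/\varepsilon\le C/|\omega|$. Hence
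$$\operatorname{Var}X(f^\pm)\le C\int_0^\varepsilon\omega^{-2}e^{-c/\omega}\,d\omega\le Ce^{-c/\varepsilon}.$$
Take $\varepsilon=4\pi\Lambda/u$, so that $\mathrm EX(f^\pm)=\Lambda t\pm u/2$. Chebyshev's inequality gives the claim for $u\ge1$. Enlarging $C$ covers $u<1$.

(iv) By (2), it suffices to show that the transforms of functions in $C_c^\infty((-\infty,0))$ span a dense subspace of $L^2(S\,d\omega)$. Let $g$ be orthogonal to all of them. Since $S$ is bounded, $gS\in L^2(d\omega)$, and its inverse Fourier transform vanishes on a half-line. By the Paley–Wiener theorem, either $gS=0$ or $\log|gS|$ is locally integrable. But
$$2\log|gS|\le|g|^2S+\log S\le|g|^2S+\log C-c/|\omega|,$$
and the right side has integral $-\infty$ over $(-1,1)$. Hence $gS=0$. $\square$

Part (iv) uses the sharp exponent in Theorem 1. A bound $\exp(-c|\omega|^{-b})$ with $b<1$ would not suffice for this argument.

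## 6. Summary and Concluding Remarks

For jointly stationary Poisson processes, the polygon inequality for the square roots of the intensities decides how far large-scale fluctuations can cancel. When the inequality fails, a fixed fraction of the variance remains. When it is an equality, skewness imposes a power law. When it is strict, cancellation reaches the exponential scale set by the overcrowding of a single component.

Three questions remain open.

(i) What is the best constant in the exponent of Theorem 1(iii)? Our bounds identify the power $|\omega|^{-d}$ but not its coefficient.

(ii) What is the optimal rate for each target with $R\circ R$ singular? Theorem 2(a) applies to all such targets, and Theorem 1(ii) shows that its rate cannot be improved in general. Particular targets may allow faster decay.

(iii) Can the generator be made fast? Algorithm 1 reduces the error in Proposition 3 to $O(\tau)$ in $O(\ell^2\tau^{-2}\log(1/\tau))$ sweeps, each involving dense linear algebra. We have not tested it numerically. Unlike TREx, it repeats its preprocessing as the state changes.

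## References

Armstrong, S., P. Dario. 2018. Elliptic regularity and quantitative homogenization on percolation clusters. *Comm. Pure Appl. Math.* **71** 1717–1849.

Bass, R. F., K. Gröchenig. 2010. Random sampling of bandlimited functions. *Israel J. Math.* **177** 1–28.

Bonis, T. 2024. Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. arXiv:2305.14248.

Chiu, M., K. R. Jackson, A. Kreinin. 2017. Correlated multivariate Poisson processes and extreme measures. arXiv:1702.00376.

Craiu, R. V., X.-L. Meng. 2005. Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Ann. Statist.* **33** 661–697.

Dym, H., H. P. McKean. 1976. *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press, New York.

Ghosh, S., J. L. Lebowitz. 2018. Generalized stealthy hyperuniform processes: Maximal rigidity and the bounded holes conjecture. *Comm. Math. Phys.* **363** 97–110.

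Ghosh, S., Y. Peres. 2017. Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. *Duke Math. J.* **166** 1789–1858.

Griffiths, R. C., R. K. Milne, R. Wood. 1979. Aspects of correlation in bivariate Poisson distributions and processes. *Austral. J. Statist.* **21** 238–255.

Komlós, J., P. Major, G. Tusnády. 1975. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

Lindvall, T., L. C. G. Rogers. 1986. Coupling of multidimensional diffusions by reflection. *Ann. Probab.* **14** 860–872.

Lotz, L., M. A. Klatt. 2026. Persistence of asymptotic variance under transport: From hyperfluctuation to stealthy hyperuniformity. arXiv:2605.22803.

Maginnis, P. A., M. West, G. E. Dullerud. 2019. Exact variance-reduced simulation of lattice continuous-time Markov chains with applications in reaction networks. *Bull. Math. Biol.* **81** 3159–3184.

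Rio, E. 2011. Asymptotic constants for minimal distance in the central limit theorem. *Electron. Comm. Probab.* **16** 96–103.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

Shin, K., R. Pasupathy. 2010. An algorithm for fast generation of bivariate Poisson random vectors. *INFORMS J. Comput.* **22** 81–92.

Torquato, S., F. H. Stillinger. 2003. Local density fluctuations, hyperuniformity, and order metrics. *Phys. Rev. E* **68** 041113.

Vaaler, J. D. 1985. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* **12** 183–216.

Wang, B., R. Wang. 2016. Joint mixability. *Math. Oper. Res.* **41** 808–826.

Whitt, W. 1976. Bivariate distributions with given marginals. *Ann. Statist.* **4** 1280–1289.
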